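# Limits of Piecewise Convex Safe Sets for Second-Order Systems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alyaseen, Atanasov and Cortés lift a nondegenerate union of $L$ polytopes of positions to a control-invariant union of $L$ polytopes of states that loses no position. They require a fully actuated system that can cancel its potential force. We prove worst-case limits on every design whose safe set is a union of $N$ convex sets.

First, their input threshold is optimal. For a planar mass–spring system, any input bound below the threshold, and any $N$, there is a union of two rectangles on which every such design loses all but an arbitrarily small fraction of the positions. Yet a continuous controller with a prescribed, arbitrarily small input bound retains them all. In three dimensions, retaining all positions below the threshold can require exponentially many pieces in the bit length of the specification. Second, for the double integrator in dimension at least two, the best worst-case slowdown of rest-to-rest motion is exactly $\sqrt L$ for every $N\ge L$.

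## I. Introduction

Maxima of minima of affine functions are convenient control barrier functions (CBFs), since they describe nonconvex regions and lead to quadratic-program controllers. The work [1] builds such a function for fully actuated second-order systems, with one convex piece for each polytope of allowed positions. The design has two costs: the actuators must be able to hold the system still everywhere, and the safe motions are slow. One might expect a better design with more pieces to remove these costs. We show that, in the worst case, no number of pieces fixed in advance removes either one.

*Literature review:* Boolean compositions of CBFs are developed in [2], and min-max affine CBFs are synthesized for switched systems in [3]. Input-constrained constructions appear in [4], [5]. These works give sufficient conditions for safety. Known limitations include topological obstructions to the existence of CBFs [6] and the hardness of verifying invariance of a polytope in discrete time [7]. Closest in spirit to our results is [8], which shows that Lyapunov functions of switched linear systems can need arbitrarily many pieces. We know of no earlier lower bound on the positions or travel time lost by arbitrary piecewise convex safe sets.

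We borrow three ideas: homogeneous finite-time feedback [9], the use of a hyperbolic paraboloid to force many convex pieces [10], and stop-and-go motion of a double integrator [11].

*Statement of Contributions:* Our main tool shows that a control-invariant union of few convex sets cannot steer states into a narrow corridor unless it can delay them. With it, we prove that the input threshold of [1] cannot be lowered for designs of bounded size. In our planar example, a corridor of half-width $w$ requires $\Theta(\log\log(1/w))$ pieces. A different argument gives a lower bound polynomial in $1/w$ in three dimensions. Finally, we determine the exact worst-case slowdown for the double integrator in dimension $n\ge2$, and extend the lower bound, up to a constant, to every system meeting the input condition of [1] in those dimensions.

## II. Problem Statement

Consider states $x=(q,v)\in\mathbb R^{2n}$ and the dynamics
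$$\dot q=v,\qquad \dot v=f(q,v)+G(q)u,\qquad \|u\|\le d, \tag{1}$$
where $f$ and $G$ are Lipschitz, inputs are measurable, and the norm is Euclidean. A *specification* is a union $P=P_1\cup\dots\cup P_L$ of bounded polytopes $P_\ell=\{q: h_i(q)\ge0,\ i\in I^\ell\}$, with each $h_i$ affine.

**Assumption 1 (Regularity).** At each point of $P$, some direction strictly increases all the $h_i$ that vanish there. •

A short step in this direction stays in $P$ and makes every nonnegative $h_i$ positive. Regular specifications therefore satisfy [1, Assumption 1].

A set $\mathcal S\subseteq P\times\mathbb R^n$ is *safe* if each of its states starts a trajectory of (1) that stays in $\mathcal S$ forever. Its projection to positions is $\Pi(\mathcal S)$. It has *$N$ pieces* if it is a union of at most $N$ convex sets. The pieces need not be polyhedral, closed, or individually invariant. In fixed dimension, any nested Boolean combination of $K$ affine inequalities has $O(K^{2n})$ pieces, because it is a union of faces of a hyperplane arrangement.

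**Assumption 2 (Full Authority).** On the positions considered, $G$ has a continuous right inverse of norm at most $k_G$, and $f=f^1(q)+f^2(q,v)$ with $\|f^1\|\le k_1$ and $\|f^2\|\le k_2\|v\|$. Moreover, $d>k_Gk_1$. •

**Theorem II.1 (Known Construction [1, Lem. III.1, Thms. III.3 and IV.2]).** Under Assumptions 1 and 2, there are $\gamma,\epsilon>0$ such that
$$\bigcup_{\ell=1}^L\{x: h_i\ge0,\ \dot h_i+\gamma h_i\ge\epsilon\ \text{ for all } i\in I^\ell\}$$
is a safe set with projection $P$. •

**Problem 1.** Suppose $N$ may be arbitrarily large, but may not depend on the coefficients of the $h_i$.

(i) Can $N$-piece safe sets retain all positions when $d<k_Gk_1$, whenever some safe set does?

(ii) How close to time-optimal can motion inside them be?

We repeatedly use the braking-distance bound. If a scalar $\eta(t)$ stays in an interval of length $D$ for all $t\ge0$ and $|\ddot\eta|\le A$, then
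$$|\dot\eta|\le\sqrt{2AD}. \tag{2}$$

## III. Obstruction to Entering a Narrow Corridor

A motion with bounded acceleration that merges onto a line in time $t$ starts within $O(t^2)$ of it. Convex combinations of states, however, approach the line only linearly. The next result exploits this mismatch. In it, $\eta$ is the offset from the corridor and $\tau$ is a clock that must advance outside the corridor.

**Lemma III.1 (No Merging).** Let $\mathcal K\subset\mathbb R^{2n}$ have $N$ pieces. Let $\eta$ be affine in $q$, let $\tau$ be affine in $(q,v)$, and let $A\ge1\ge w>0$. Suppose that $|\eta|,|\tau|\le A$ on $\mathcal K$, and that every state of $\mathcal K$ starts a trajectory on $[0,1/A]$ along which:

(a) $|\ddot\eta|\le A$ and $\dot\tau\ge-A$ almost everywhere;

(b) the state is in $\mathcal K$ whenever $|\eta|>w$, and $\dot\tau\ge1$ at almost every such time.

Then $|\eta|\le Cw^{2^{-N}}$ on $\mathcal K$, where $C=(104A^2)^2$. •

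*Proof.* Put $c=104A^2$. We first prove the following claim: if $Y\ge w$ and some piece has $\sup|\eta|>Y$, then one such piece has $\sup|\eta|\le c\sqrt Y$.

Let $\theta=\sqrt Y$. If $2\theta>1/A$, the claim follows from $|\eta|\le A\le2A^2\theta$. Otherwise, define
$$\tau^*=\sup\{\tau(x):x\in\mathcal K,\ |\eta(x)|>Y\}.$$
Take any $x\in\mathcal K$ with $\tau(x)\ge\tau^*-\theta$ and follow its trajectory on $[0,2\theta]$. Let $\mu$ be the measure of the times with $|\eta|\le Y$. If there are times with $|\eta|>Y$, let $t^*$ be their supremum. By (a), (b) and continuity,
$$\tau^*\ge\tau(t^*)\ge\tau^*-\theta+(2\theta-\mu)-A\mu.$$
Thus $\mu\ge\theta/(2A)$, which also holds if there are no such times.

Hence $|\eta|\le\theta^2$ at two times at least $\theta/(2A)$ apart. The mean value theorem gives $|\dot\eta|\le4A\theta$ at some time, so $|\dot\eta|\le6A\theta$ on $[0,2\theta]$. Integrating back to time zero yields
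$$x\in\mathcal K,\quad \tau(x)\ge\tau^*-\theta\quad\Longrightarrow\quad|\eta(x)|\le13AY. \tag{3}$$

Now pick $x^*\in\mathcal K$ with $|\eta(x^*)|>Y$ and $\tau(x^*)\ge\tau^*-\theta/2$, and fix a piece containing it. Let $x$ be any state of that piece and put $\lambda=\theta/(4A)$. Since $|\tau|\le A$, implication (3) applies to both $x^*$ and $(1-\lambda)x^*+\lambda x$. Therefore $\lambda|\eta(x)|\le26AY$, that is, $|\eta(x)|\le c\sqrt Y$. This proves the claim.

Set $Y_0=w$ and $Y_{j+1}=c\sqrt{Y_j}$. The sequence $Y_j=c^2(w/c^2)^{2^{-j}}$ increases. By the claim, the number of pieces with $\sup|\eta|>Y_j$ drops at every step until it is zero. Hence $|\eta|\le Y_N\le c^2w^{2^{-N}}$ on $\mathcal K$. ∎

## IV. Input Magnitude Needed to Retain All Positions

Consider a unit mass with a spring along the first axis:
$$\ddot q_1=-q_1+u_1,\qquad \ddot q_j=u_j\quad(j\ge2). \tag{4}$$
On $|q_1|\le1$, this Euler–Lagrange system has $k_G=k_1=1$. Theorem II.1 retains all positions with $L$ pieces when $d>1$, and $P\times\{0\}$ does so when $d=1$.

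Throughout this section, fix $0<d_0\le d<1$ and a rational $b$ with $\max\{d,\frac12\}<b<1$. Put $\beta=\arccos b$. Constants may depend on $d_0$, $d$ and $b$.

**Theorem IV.1 (The Input Threshold Is Optimal).** Let $n=2$. For every sufficiently small $a>0$, there is $C$ such that, for all $0<w<a$, the regular specification
$$P=\big([-1,-b]\times[-a,a]\big)\cup\big([-1,1]\times[-w,w]\big) \tag{5}$$
has the following properties for system (4).

(i) Some safe set with projection $P$ is forward invariant under a continuous feedback satisfying $\|u\|\le d_0$ on it.

(ii) Every $N$-piece safe set $\mathcal S$ for the input bound $d$ satisfies
$$\operatorname{area}\Pi(\mathcal S)\le Cw^{2^{-N}}\operatorname{area}P.\quad\bullet$$

*Proof.* Call the two rectangles the room and the corridor. At most one horizontal and one vertical wall pass through any point, so $P$ is regular.

(i) Use the feedback, of the type studied in [9],
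$$u_1=0,\qquad u_2=-\operatorname{sgn}(q_2)|q_2|^{1/3}-\operatorname{sgn}(v_2)|v_2|^{1/2}.$$
Start each $q\in P$ with velocity $(-\sqrt{1-q_1^2},0)$. The set of all states reached by closed-loop solutions is forward invariant, and $|q_1|\le1$ on it. It remains to bound the input and show that the positions stay in $P$.

The function $E=\frac34|q_2|^{4/3}+\frac12v_2^2$ satisfies $\dot E=-|v_2|^{3/2}$. Hence $|q_2(t)|\le|q_2(0)|$, and $|u_2|\le d_0$ for small $a$. In particular, solutions starting in the corridor remain there.

Next let $W=E^{5/4}+\delta q_2v_2$, so that
$$\dot W=-\tfrac54E^{1/4}|v_2|^{3/2}+\delta(v_2^2+q_2u_2).$$
On the compact curve $E=1$, the last parenthesis is negative near $v_2=0$. Thus $W>0$ and $\dot W<0$ on that curve for small $\delta>0$. Under $(q_2,v_2)\mapsto(\lambda^3q_2,\lambda^2v_2)$, these two functions scale by $\lambda^5$ and $\lambda^4$. It follows that $\dot W\le-cW^{4/5}$ for some $c>0$.

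Every solution therefore has $q_2\equiv0$ after time $O(a^{1/3})$, which is less than $\beta$ for small $a$. A solution starting in the room has $q_1(t)=-\cos(t-t_0)$ with $t_0\in[0,\beta]$. It stays in the room until time $\beta$ and in the corridor afterwards.

(ii) We have $|\dot v_1|\le2$, so $|v_1|\le3$ on $\mathcal S$ by (2). If $|q_2|>w$, then $q_1\le-b$ and $\dot v_1\ge b-d$. Apply Lemma III.1 with
$$\mathcal K=\mathcal S,\qquad \eta=q_2,\qquad \tau=\frac{v_1}{b-d},\qquad A=\frac3{b-d}.$$
It confines $\Pi(\mathcal S)$ to a horizontal strip of width $O(w^{2^{-N}})$, while $\operatorname{area}P\ge2a(1-b)$. ∎

For fixed $N$, the retained fraction tends to zero with $w$, even though $d_0/d$ can be arbitrarily small. This answers Problem 1(i) in the negative. The next result shows that the dependence on $w$ has the right order. Its proof applies barriers of the form used in [1] to a sequence of narrowing wedges.

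**Proposition IV.2 (Number of Pieces in the Planar Example).** Fix a sufficiently small $a$. As $w\to0$, the least number of pieces of a safe set of (4) with projection (5) is $\Theta(\log\log(1/w))$, for any input bound in $[d_0,d]$. •

*Proof.* The lower bound follows from Theorem IV.1(ii).

For the upper bound, take $u_1=0$ and write $(-q_1,v_1)=R(\cos\phi,\sin\phi)$, so that $\dot R=0$ and $\dot\phi=1$. For each of the two pairs $(\phi_0,\phi_1)=(-\beta,0)$ and $(-\beta/2,\beta/4)$, define
$$\tau=R\sin(\phi_1-\phi),\qquad\bar\tau=R\cos(\phi_1-\phi),$$
$$Q=\{x: R\le1,\ \tau\ge0,\ \bar\tau\ge\cos(\phi_1-\phi_0)\}.$$
The functions $\tau$ and $\bar\tau$ are linear in the state, with $\dot\tau=-\bar\tau$ and $\dot{\bar\tau}=\tau$. Thus $Q$ is convex, and a trajectory stays in $Q$ while $\tau$ decreases to zero, at rate at most one.

In the $(q_1,v_1)$ plane, $Q$ is the convex hull of the unit arc $\phi_0\le\phi\le\phi_1$ and the point $(R,\phi)=(\cos(\phi_1-\phi_0),\phi_1)$. Since $\cos(\phi_1-\phi_0)\cos\phi_1\ge\cos\beta$, we have $q_1\le-b$ on $Q$.

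Let $y=4q_2/d_0$, so that $|\ddot y|\le4$ is admissible. Put
$$s_0=(4a/d_0)^{1/4},\qquad s_*=(4w/d_0)^{1/4},\qquad s_{j+1}=s_j^{9/8}.$$
Take $a$ so small that $s_0\le\min\{2^{-8},\sin(\beta/4)\}$. Then $s_{j+1}\le s_j/2$, and the first index $J$ with $s_J\le s_*$ is $O(\log\log(1/w))$. For $0\le j<J$, let
$$z_j=y+s_j^2\dot y,\qquad \alpha_j=s_j^4\,\frac{\tau-s_{j+1}}{s_j-s_{j+1}}.$$
For both choices of $Q$, use the convex pieces
$$K_{\rm in}=Q\cap\{\tau\ge s_0,\ |y|\le s_0^4,\ \dot y=0\},$$
$$K_j=Q\cap\{s_{j+1}\le\tau\le s_j,\ |z_j|\le\alpha_j,\ |y|\le\min(s_j^4,\alpha_j+2s_j^5)\}.$$
Add the final piece $K_*=\{R\le1,\ |y|\le s_*^4,\ |y+s_*^2\dot y|\le s_*^4\}$.

All $2J+3$ pieces lie over $P$, and $K_*$ projects onto the corridor. The two pieces $K_{\rm in}$ include the unit arcs $\phi\in[-\beta,-\beta/2]$ and $\phi\in[-\beta/2,0]$, so together they project onto the room.

With zero input, $K_{\rm in}$ flows into $K_0$. In $K_j$, choose the input that keeps $z_j$ a fixed multiple of $\alpha_j$. We have $\dot y=(z_j-y)/s_j^2$ and $|\dot z_j|\le|\dot\alpha_j|\le2s_j^3$. So $|y|$ cannot increase when $|y|\ge s_j^4$, and $|y|-\alpha_j$ cannot increase when it is at least $2s_j^5$. The constraints are therefore preserved until $\tau=s_{j+1}$, and $|\ddot y|=|\dot z_j-\dot y|/s_j^2\le4$.

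At that moment $z_j=0$, so for every $0\le s\le s_j$,
$$|y+s^2\dot y|\le|y|\le2s_j^5\le s_{j+1}^4.$$
The state is then in $K_{j+1}$, or in $K_*$ if $j+1=J$. Finally, holding $y+s_*^2\dot y$ constant keeps $K_*$ invariant with $|\ddot y|\le2$. ∎

One more dimension makes the required number of pieces far larger. For an integer $M$ and a small rational $\kappa>0$, put
$$\rho=1/M,\qquad\xi=q_1+b,\qquad\zeta=\kappa\rho^2q_3,\qquad\eta=q_2-\rho\zeta.$$
Inside the box $|q_1|\le1$, $|q_2|\le3\kappa$, $|q_3|\le M^2$, define
$$P_1=\{\xi\le0\},\qquad P_3=\{\xi\ge\rho\},$$
$$P_2=\{|q_2|\le\kappa(\xi+\rho^2),\ \ |\eta|\le\kappa(\rho-\xi+\rho^2)\}. \tag{6}$$
The gate $P_2$ joins two rooms through two skew slits of width $2\kappa M^{-2}$. It contains a patch of the hyperbolic paraboloid $q_2=\zeta\xi$.

**Theorem IV.3 (Exponentially Many Pieces in Three Dimensions).** Let $n=3$ and fix a sufficiently small $\kappa$. There is $c>0$ such that, for all large $M$, specification (6) is regular and has the following properties for system (4).

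(i) Some safe set for the input bound $d_0$ has projection $P$.

(ii) Every $N$-piece safe set for the input bound $d$ with projection $P$ has $N\ge cM$.

The specification uses twelve half-spaces and $O(\log M)$ bits. •

*Proof.* The slanted walls are $h_{1,2}=\kappa(\xi+\rho^2)\mp q_2$ and $h_{3,4}=\kappa(\rho-\xi+\rho^2)\mp\eta$. In the box, they vanish only where $|q_2|<3\kappa$, and both $h_1+h_4$ and $h_2+h_3$ are positive. If the vanishing ones are among $\{h_1,h_3\}$ or among $\{h_2,h_4\}$, a large $q_2$-component of the direction increases them. Otherwise they are $\{h_1,h_2\}$ or $\{h_3,h_4\}$. Then $\xi\in\{-\rho^2,\rho+\rho^2\}$, no wall normal to the $q_1$-axis is active, and a large $q_1$-component increases them. The remaining components handle the other walls, so $P$ is regular.

(i) Keep $q_3$ constant and $u_1=0$. For each $q_3$, the segment $q_2=\zeta\xi$, $|q_1|\le1$, lies in $P$.

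From a position in a room, start with $q_1^2+v_1^2=1$ and $v_1$ directed away from the gate. Then $q_1$ stays in the range of that room for time at least $\beta$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[\beta,\infty)$, and set
$$q_2(t)=(1-\chi(t))q_2(0)+\chi(t)\zeta\xi(t).$$
This trajectory stays in $P$, and $|u_2|=O(\kappa)$ uniformly in $M$.

From a position with $0<\xi<\rho$, choose a line in the $(q_1,q_2)$ plane with slope in $[-\kappa,\kappa]$ that reaches $\xi=\rho$ with $|\eta|\le\kappa\rho^2$. By (6), such a line exists, stays in $P_2$ up to $\xi=\rho$, and stays in $P_3$ from there to $q_1=1$. Move along it with $q_1(t)=q_1(0)\cos t$, which needs $|u_2|\le\kappa$. For small $\kappa$, the states on all these trajectories form the required safe set.

(ii) Let $\mathcal S$ be such a set. Implied constants below do not depend on $M$, $N$ or $\mathcal S$. Put $g=(b-d)/2$ and assume $\rho\le g$, so that $\dot v_1\ge g$ whenever $\xi\le\rho$. By (2), on $\mathcal S$ we have $|v_1|\le3$, $v_2=O(1)$ and $|v_3|\le2M$. Consequently $\dot\zeta=O(\rho)$ and $\dot\eta,\ddot\eta=O(1)$. Let $s=\sqrt{2g(1-b)}$.

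Take any $x\in\mathcal S$ with $0<\xi<\rho$ and $v_1\ge s$. Any safe trajectory from $x$ reaches $\xi=\rho$ after a time $t\le\rho/s$, with $|\eta|\le\kappa\rho^2$. Taylor's formula gives, at $x$,
$$\rho-\xi=tv_1+O(\rho^2),\qquad\eta=-t\dot\eta+O(\rho^2). \tag{7}$$
Every such state therefore satisfies
$$F(x):=\eta v_1+(\rho-\xi)\dot\eta=O(\rho^2). \tag{8}$$

For each $m\in[-\kappa,\kappa]$, choose a trajectory in $\mathcal S$ starting at $q_1=-1$, $q_2=0$, $\zeta=m$. Necessarily $v_1(0)\ge0$. The trajectory thus reaches $\xi=0$ in time $O(1)$ with $v_1\ge s$, and crosses the gate in a time between $\rho/3$ and $\rho/s$.

During the crossing, $\zeta=m+O(\rho)$. By (6), the function $\eta-m\xi$ equals $-m\rho+O(\rho^2)$ at both ends of the crossing. Its second derivative is $O(1)$, so the mean value theorem gives
$$\dot\eta=mv_1+O(\rho)\quad\text{throughout the crossing}. \tag{9}$$

For $0<t<\rho/3$, let $x(m,t)$ be the state of this trajectory a time $t$ before it first reaches $\xi=\rho$. Suppose that $x=x(m,t)$ and $x'=x(m',t')$ lie in the same piece. Their midpoint then satisfies (8). On the other hand, (7) and (9) give
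$$\begin{aligned}
4F\!\left(\tfrac{x+x'}2\right)&=-(t\dot\eta+t'\dot\eta')(v_1+v_1')+(tv_1+t'v_1')(\dot\eta+\dot\eta')+O(\rho^2)\\
&=(t-t')(v_1\dot\eta'-v_1'\dot\eta)+O(\rho^2)\\
&=(t-t')(m'-m)v_1v_1'+O(\rho^2).
\end{aligned}$$
Since $v_1v_1'\ge s^2$, there is a constant $C_1$ with
$$|t-t'|\,|m-m'|\le C_1\rho^2. \tag{10}$$

Let $Z$ be the closure of the set of pairs $(m,t)$ whose states lie in a given piece. Inequality (10) holds on $Z$. If $Z$ has positive area, choose two of its points realizing its extent $\mu>0$ in the $m$-direction. Every point of $Z$ differs from one of them by at least $\mu/2$ in $m$, and hence by at most $2C_1\rho^2/\mu$ in $t$. Thus $\operatorname{area}Z\le8C_1\rho^2$.

The $N$ sets $Z$ cover a rectangle of area $2\kappa\rho/3$. Hence $N\ge\kappa M/(12C_1)$. ∎

## V. Travel Time Under Full Authority

Above the threshold no position needs to be lost, but Lemma III.1 still limits speed. Let $T_{\mathcal S}(p,p')$ be the infimum of the durations of trajectories from $(p,0)$ to $(p',0)$ inside $\mathcal S$, with value $\infty$ if there are none. Write $T_P$ for the same quantity with $P\times\mathbb R^n$ in place of $\mathcal S$. The *slowdown* of $\mathcal S$ is
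$$\Lambda(\mathcal S)=\sup\left\{\frac{T_{\mathcal S}(p,p')}{T_P(p,p')}:\ p\ne p',\ T_P(p,p')<\infty\right\}.$$

**Theorem V.1 (Exact Worst-Case Slowdown).** For $\ddot q=u$ with $\|u\|\le1$, every $n\ge2$, and all integers $N\ge L\ge1$,
$$\sup_P\ \inf_{\mathcal S}\ \Lambda(\mathcal S)=\sqrt L.$$
Here $P$ ranges over regular specifications with $L$ polytopes, and $\mathcal S$ over their $N$-piece safe sets. The lower bound holds even if $\mathcal S$ is designed for a single known pair $p,p'$. •

*Proof. Upper bound.* Let $\mathcal V_\ell$ be the set of states from which the position can be kept in $P_\ell$ forever. It is safe, and it is convex by linearity. Take $\mathcal S=\bigcup_\ell\mathcal V_\ell$.

A rest-to-rest trajectory in $P$ of duration $T$ has speed at most $\min(t,T-t)$, and hence length at most $T^2/4$. Put $t_0=0$. Among the polytopes containing $q(t_j)$, choose one whose last visit is latest, and call the time of that visit $t_{j+1}$. The polytopes are closed and finite in number, so $t_{j+1}>t_j$ unless $t_j=T$. No polytope is chosen twice.

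We obtain at most $L$ segments $[q(t_j),q(t_{j+1})]$, each inside one polytope, with lengths $l_j$ summing to at most $T^2/4$. Traversing each from rest to rest, as in [11], stays in $\mathcal S$ and takes time $\sum_j2\sqrt{l_j}\le\sqrt L\,T$.

*The specification.* Fix $0<\rho\le1/100$. We choose numbers $\rho^2/L=\sigma_1\ge\dots\ge\sigma_L>0$ below. Define $g_1=0$ and $g_{j+1}(q_1)=g_j(q_1)+\sigma_j(q_1-j)$, and consider the parallelograms
$$D_j(r)=\{j-1-r\le q_1\le j+r,\ \ |q_2-g_j(q_1)|\le r\sigma_j\}.$$
Choose parallelograms $P_j$ with $D_j(\rho)\subseteq P_j\subseteq D_j(2\rho)$, translating sides so that all wall lines are distinct and no three meet. Their union is regular. For $n>2$, take the product with $[-1,1]^{n-2}$. Let $p=0$ and $p'=(L,g_L(L),0,\dots,0)$.

*A fast trajectory.* Let $\varphi$ be the $C^1$ function with $\varphi(0)=\varphi'(0)=0$ whose second derivative is $\sigma_j/(2\rho)$ on $[j-\rho,j+\rho]$ for $1\le j<L$, and zero elsewhere. On the $j$th interval, $0\le\varphi-g_j\le\rho\sigma_j$. Between that interval and the next, $\varphi=g_{j+1}$. So the graph of $\varphi$ over $[0,L]$ lies in $P$.

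Follow this graph from rest to rest with $\ddot q_1=\pm1/(1+\rho)$, switching once. Then $v_1^2\le L/(1+\rho)$ and
$$|\ddot q_2|\le\frac{L\max\varphi''+\max\varphi'}{1+\rho}\le\frac{\rho/2+\rho^2}{1+\rho}\le\frac\rho{1+\rho}.$$
The motion is admissible, so
$$T_P(p,p')\le2\sqrt{(1+\rho)L}. \tag{11}$$

*Every junction forces a near stop.* Let $\mathcal S$ be any $N$-piece safe set. By (2), $|v_1|\le V:=\sqrt{2(L+1)}$ on $\mathcal S$. Put $s=\sqrt\rho$. For $1\le j<L$, define
$$e=v_1-s-\frac{j+2\rho-q_1}{s},\qquad\mathcal K_j=\mathcal S\cap\{j-3\rho\le q_1\le j+2\rho,\ e\ge0\}.$$
This set has $N$ pieces.

While $q_1\le j+2\rho$, we have $\dot e\ge-1+v_1/s\ge e/s$. A trajectory in $\mathcal S$ starting in $\mathcal K_j$ therefore stays in $\mathcal K_j$, with $v_1\ge s$, until $q_1=j+2\rho$. For a further time $\min\{s/2,1/(2V)\}$, it satisfies $j+2\rho<q_1<j+1-2\rho$ and so lies in $P_{j+1}$.

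Lemma III.1 thus applies to $\mathcal K_j$ with
$$\eta=q_2-g_{j+1}(q_1),\qquad\tau=q_1/s,\qquad w=2\rho\sigma_{j+1},$$
and with $A$, hence $C$, depending only on $L$ and $\rho$. Choose the $\sigma_j$ successively so that
$$C(2\rho\sigma_{j+1})^{2^{-N}}<\rho\sigma_j.$$
This choice does not depend on $\mathcal S$, and it gives $|\eta|<\rho\sigma_j$ on $\mathcal K_j$.

A position of $P$ with $q_1=j-3\rho$ lies in $P_j$, so it has $\eta\ge3\rho\sigma_j-2\rho\sigma_j=\rho\sigma_j$. No state over it belongs to $\mathcal K_j$. Hence every state of $\mathcal S$ with $q_1=j-3\rho$ has $v_1<6s$.

*Total time.* Cut any trajectory in $\mathcal S$ from $(p,0)$ to $(p',0)$ at its first visits to these $L-1$ hyperplanes. Each of the $L$ legs advances $q_1$ by at least $1-3\rho$ and has $v_1\le6s$ at both ends. The duration $T$ of a leg therefore satisfies
$$1-3\rho\le6sT+T^2/4\le(T/2+6s)^2.$$
Summing over the legs,
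$$T_{\mathcal S}(p,p')\ge2L\big(\sqrt{1-3\rho}-6\sqrt\rho\big). \tag{12}$$
Dividing (12) by (11) and letting $\rho\to0$ completes the proof. ∎

The order of the lower bound does not depend on the dynamics being linear.

**Corollary V.2 (Slowdown for All Systems with Full Authority).** Let $n\ge2$, and let (1) satisfy Assumption 2 on a closed ball of positions. There is $c>0$ such that, for all $L$ and $N$, some regular specification with $L$ polytopes in that ball forces $\Lambda(\mathcal S)\ge c\sqrt L$ for every $N$-piece safe set. •

*Proof.* The available accelerations include all those of norm at most $d/k_G-k_1-k_2\|v\|$. Hence there are $v_0,a_-,a_+>0$ such that, for $\|v\|\le v_0$, the acceleration set lies between the centered balls of radii $a_-$ and $a_+$.

Also, $\|\dot v\|=O(\|v\|)$ when $\|v\|\ge v_0/2$. A velocity of norm at least $v_0$ thus changes by at most half its norm during a fixed time, and the position moves by at least a fixed distance. In a specification of small enough diameter, all safe trajectories therefore have $\|v\|<v_0$.

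Place in the ball a copy of the specification from Theorem V.1, with $\rho=10^{-4}$, scaled by a small $\lambda>0$. Safe trajectories of (1) are then trajectories of the double integrator with input bound $a_+$. Rescaling (12) gives $T_{\mathcal S}\ge L\sqrt{\lambda/a_+}$.

The fast trajectory, rescaled to acceleration bound $a_-$, has speed below $v_0$ for small $\lambda$, so it is admissible for (1). By (11), $T_P\le3\sqrt{\lambda L/a_-}$. Take $c=\frac13\sqrt{a_-/a_+}$. ∎

**Remark V.3 (Scope).** The upper bound in Theorem V.1 uses the largest safe set over each polytope. This keeps the one-piece-per-polytope structure of [1], but the pieces are not polyhedral. The specifications in the lower bound have widths that decrease very quickly with $N$ and $L$. All our lower bounds are worst-case statements, and none restricts safe sets with nonconvex curved pieces. •

## VI. Conclusions

Among safe sets with a bounded number of convex pieces, the input threshold of [1] cannot be lowered, even on specifications that a far weaker actuator can keep safe. For the double integrator in dimension at least two, one piece per polytope already attains the optimal worst-case slowdown $\sqrt L$. A design that improves either guarantee must use nonconvex curved pieces or let its size depend on the coefficients of the walls. Below the threshold in three dimensions, that size can be exponential in their bit length. It remains open whether, for the planar double integrator, polynomially many pieces in the bit length always give constant slowdown.
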